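# Minimization of Transformed $L_1$ Penalty: Exact and Stable Recovery from One Variance Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the exact and stable sparse recovery theorems of Zhang and Xin for the transformed $l_1$ (TL1) penalty under a restricted isometry property (RIP). For an $s$-sparse signal, we keep the $s$ largest entries of the recovery error and replace the rest by an average of $R$ random spikes. The lower RIP bound is applied once, to this sparse vector, and the recovery condition appears on taking the expectation. The proof needs no normalization of the data, no partition into blocks and no decomposition of a polytope. It works under a weaker hypothesis, free of the TL1 parameter, and gives the explicit stability constant $\sqrt2/(1-\delta_{R+s})$.

**Keywords:** transformed $l_1$ penalty, exact and stable recovery, restricted isometry property, Maurey's empirical method, compressed sensing.

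## 1. Introduction

Compressed sensing seeks a sparse vector from a small number of linear measurements. Given a real $M\times N$ matrix $A$ and a nonzero vector $y$ in its range, the ideal model is
$$\min_x \|x\|_0\quad\text{s.t.}\quad Ax=y. \tag{1.1}$$
This problem is NP-hard, so $\|x\|_0$ is usually replaced by a continuous penalty. For the $l_1$ norm, Candès, Romberg and Tao [2] proved stable recovery under RIP by cutting the error into blocks of decreasing magnitude. Cai and Zhang [1] later reached sharp RIP thresholds by writing the points of a polytope as convex combinations of sparse vectors.

Among non-convex penalties, the TL1 family [6, 10] is
$$P_a(x)=\sum_{i=1}^N\rho_a(x_i),\qquad \rho_a(t)=\frac{(a+1)|t|}{a+|t|},\qquad a>0. \tag{1.2}$$
The main theoretical result of Zhang and Xin [10] is that, under an RIP condition, minimizing $P_a$ recovers the solution of (1.1) exactly, and does so stably when the constraint is relaxed. As $P_a$ is not homogeneous, they first rescale the data and then adapt the block argument. Li, Chen, Ge and Yang [5] recently treated a larger family of penalties by the polytope method, also after rescaling.

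In this paper we derive **both recovery theorems of [10] from the formula for the variance of a sample mean**. Two earlier ideas are used, and both are proved here in the form needed. The first is the comparison of a concave penalty with $l_1$ on the largest entries of a vector, due to Gribonval and Nielsen [3]; see also [9]. The second is Maurey's empirical method. Rudelson and Zhou [8] applied it to vectors in the $l_1$ cone, and Oliveira [7] and Lecué and Mendelson [4] used it to extend lower bounds from sparse vectors to all vectors. The closest earlier computation is [4, Lemma 2.7]. Our contribution is to observe that, when the largest entries are held fixed, this computation covers the whole RIP range of [10], with a stability constant depending on $\delta_{R+s}$ alone.

Section 2 proves two inequalities and states the recovery theorems. Section 3 compares the argument with earlier ones, and Section 4 concludes. The theorems are deduced from the two inequalities in Appendices A and B.

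## 2. TL1 Inequalities and Sparse Recovery

A vector is *$k$-sparse* if it has at most $k$ nonzero entries. For an index set $T$, the vector $x_T\in\mathbb R^N$ agrees with $x$ on $T$ and vanishes elsewhere.

**Lemma 2.1.** *Let $\beta$ have support $T$ with $|T|=s\ge1$, and suppose $P_a(x)\le P_a(\beta)$. Put $e=x-\beta$, let $S$ index $s$ entries of $e$ of largest magnitude, and set $u=e_S$, $v=e_{S^c}$. Then*
$$\|v\|_1\le\|u\|_1\le\sqrt s\,\|u\|_2. \tag{2.1}$$

*Proof.* The function $\rho_a(t)$ increases with $|t|$, and
$$\rho_a(p+q)\le\frac{(a+1)(|p|+|q|)}{a+|p|+|q|}\le\rho_a(p)+\rho_a(q).$$
Since $\beta=x_T-e_T$, it follows that
$$P_a(e_{T^c})=P_a(x)-P_a(x_T)\le P_a(\beta)-P_a(x_T)\le P_a(e_T).$$
Let $\theta=\min_{i\in S}|e_i|$, so that $|e_i|\ge\theta$ on $S$ and $|e_i|\le\theta$ off $S$. Then
$$\frac{a+1}{a+\theta}\|v\|_1\le P_a(v)\le P_a(e_{T^c})\le P_a(e_T)\le P_a(u)\le\frac{a+1}{a+\theta}\|u\|_1 .$$
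This is the first inequality in (2.1). The second is Cauchy–Schwarz. $\square$

**Lemma 2.2.** *Let $R,s\ge1$ be integers. Suppose that $\|Az\|_2^2\ge\lambda\|z\|_2^2$ for all $(R+s)$-sparse $z$, and that each column of $A$ has squared norm at most $\mu$. If $e=u+v$ with $u$ an $s$-sparse vector, then*
$$\lambda\left(\|e\|_2^2+\frac{\|v\|_1^2-\|v\|_2^2}{R}\right)\le\|Ae\|_2^2+\mu\,\frac{\|v\|_1^2}{R}. \tag{2.2}$$

*Proof.* Let $f_1,\dots,f_N$ be the standard basis. Let the random vector $Y$ equal $\|v\|_1\operatorname{sign}(v_j)f_j$ with probability $|v_j|/\|v\|_1$, and take $Y=0$ if $v=0$. Then
$$\mathbb EY=v,\qquad \|Y\|_2^2=\|v\|_1^2,\qquad \|AY\|_2^2\le\mu\|v\|_1^2 .$$
With independent copies $Y_1,\dots,Y_R$ of $Y$, put $Z=u+(Y_1+\dots+Y_R)/R$. Its mean is $e$, and variances of independent vectors add. So for any matrix $B$ with $N$ columns,
$$\mathbb E\|BZ\|_2^2=\|Be\|_2^2+\frac{\mathbb E\|BY\|_2^2-\|Bv\|_2^2}{R}. \tag{2.3}$$
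Every value of $Z$ is $(R+s)$-sparse, hence $\lambda\,\mathbb E\|Z\|_2^2\le\mathbb E\|AZ\|_2^2$. Evaluate the two sides by (2.3) with $B=I$ and $B=A$, and drop the term $-\|Av\|_2^2/R$. $\square$

### 2.1. Exact and Stable Recovery under RIP

**Definition 2.1** (Restricted Isometry Constant). We write $\delta_k$ for the least $\delta\ge0$ such that
$$(1-\delta)\|z\|_2^2\le\|Az\|_2^2\le(1+\delta)\|z\|_2^2\quad\text{for all $k$-sparse } z .$$

Let $\beta^0$ be a minimizer of (1.1), with $s\ge1$ nonzero entries. For $C>0$ put $y_C=y/C$ and $\beta^0_C=\beta^0/C$, so that $\beta_C^0$ is a sparsest solution of $Ax=y_C$. For $\tau\ge0$, consider the two TL1 models
$$\min_x P_a(x)\quad\text{s.t.}\quad Ax=y_C, \tag{2.4}$$
$$\min_x P_a(x)\quad\text{s.t.}\quad\|Ax-y_C\|_2\le\tau. \tag{2.5}$$
In [10] the scale $C$ must exceed a bound that depends on the data. Here it is arbitrary, and we keep it only so that the statements can be compared.

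The hypothesis of [10] is that, for some integer $R>s$,
$$\delta_R+b\,\delta_{R+s}<b-1,\qquad b=\Big(\frac a{a+1}\Big)^2\frac Rs . \tag{2.6}$$
From now on we set
$$\lambda=1-\delta_{R+s},\qquad \mu=1+\delta_R .$$
These values satisfy the assumptions of Lemma 2.2. Condition (2.6) reads $\mu<b\lambda$, and $b<R/s$, so it implies
$$s\mu<R\lambda. \tag{2.7}$$
Only (2.7) will be used. The next two theorems are proved in Appendices A and B.

**Theorem 2.1** (Exact TL1 Recovery). *Let $a>0$ and $C>0$. Suppose that (2.6), or merely (2.7), holds for an integer $R>s$. Then $\beta^0_C$ is the unique minimizer of (2.4), and $C\beta_C^0$ is the unique minimizer of (1.1).*

**Remark 2.1.** At $R=3s$, condition (2.7) is $\delta_{3s}+3\delta_{4s}<2$, the $l_1$ condition of [2]. Condition (2.6) reaches it only in the limit $a\to\infty$, whereas Theorem 2.1 allows it for every $a$.

**Theorem 2.2** (Stable TL1 Recovery). *Under the assumptions of Theorem 2.1, problem (2.5) has a minimizer, and every minimizer $\beta^n_C$ satisfies*
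$$\|\beta^n_C-\beta^0_C\|_2\le D\tau,\qquad D=\frac{\sqrt2}{1-\delta_{R+s}} .$$

**Remark 2.2.** In [10], $R$ is the number of indices in a block, and so is an integer. If non-integer $R>s$ is admitted, both theorems remain true, with another constant $D$ that depends only on $\delta_R$ and $\delta_{R+s}$. See Remark B.1.

## 3. Comparison with Other Proofs

**The original proof.** The argument of [10] rescales the data until the entries of the minimizer are at most $1$ in magnitude. It then compares $\rho_a(t)$ with $|t|$ in both directions, at the cost of the factor $a/(a+1)$, and applies the block method. In the stable case, the bound $\|Ae_T\|_2\le\tau$ is inferred there from $\|Ae\|_2\le\tau$, which does not by itself imply it. The resulting constant also involves $a$, $R$ and $s$. Theorem 2.2 confirms the statement as it is worded in [10], with $D$ depending only on the isometry constants.

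**The block method after Lemma 2.1.** The shortest route we can assemble from the literature combines [3] with the proof in [2]. After Lemma 2.1 it has four steps:

1. Sort $v$ and cut it into blocks $T_1,T_2,\dots$ of size $R$.
2. Bound the $l_2$ norm of each later block in terms of the $l_1$ norm of its predecessor, and sum.
3. Apply the lower RIP bound on $S\cup T_1$ and the upper bound on every other block, to get $(\sqrt\lambda-\sqrt{\mu s/R})\,\|e_{S\cup T_1}\|_2\le\|Ae\|_2$.
4. Estimate the part of $e$ outside $S\cup T_1$.

Identity (2.3) replaces all four. It controls the whole error at once, and it needs an upper bound only on single columns of $A$. It also proves more. Under (2.6), the coefficient in step 3 is only guaranteed to exceed $\sqrt\lambda/(a+1)$, so that route, as it stands, does not give a constant depending only on $\delta_R$ and $\delta_{R+s}$.

**The polytope method.** The argument of [1] works under the weaker condition $\delta_{R+s}<\sqrt{R/(R+s)}$, and we do not claim that (2.7) is optimal. That argument is considerably longer. It splits $v$ again at a threshold, constructs a sparse convex decomposition by induction, and tunes two parameters in a quadratic identity. The decomposition can be restated as an expectation, as in [11], but it must still be constructed. Independent sampling needs no such construction.

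**Sampling the whole error.** Lemma 2.7 of [4] is essentially the case $u=0$ of Lemma 2.2. In our notation it yields
$$\|Ae\|_2^2\ge\lambda\|e\|_2^2-\frac{\mu-\lambda}{R+s-1}\|e\|_1^2 .$$
Together with $\|e\|_1\le2\sqrt s\,\|e\|_2$, this gives recovery when $4s(\mu-\lambda)<(R+s-1)\lambda$. That condition does not follow from (2.6): the values $\lambda=1/2$, $\mu=3/2$, $R=4s$, $a=7$ satisfy (2.6) and violate it. Holding $u$ fixed removes the factor $4$, which is what allows sampling to prove the full theorem.

## 4. Concluding Remarks

Exact and stable TL1 recovery follow from one comparison with $l_1$ and one variance computation. Neither the normalization of the data nor the factor $(a/(a+1))^2$ in the RIP condition is needed. The penalty enters the error bound only through Lemma 2.1, so the proof shows that TL1 meets the $l_1$ guarantee (2.7) for every $a$. It does not explain the advantage of TL1 over $l_1$ seen in the experiments of [10].

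## Appendix A. Proof of Exact TL1 Recovery (Theorem 2.1)

Let $Ax=y_C$ and $P_a(x)\le P_a(\beta_C^0)$. Write $e=x-\beta^0_C=u+v$ as in Lemma 2.1. Since $Ae=0$, $\lambda>0$ and $\|v\|_2\le\|v\|_1$, inequalities (2.2) and (2.1) give
$$\lambda\|e\|_2^2\le\frac\mu R\|v\|_1^2\le\frac{s\mu}{R}\|e\|_2^2 .$$
By (2.7), $e=0$. Thus $\beta_C^0$ is the unique minimizer of (2.4). This applies to every minimizer $\beta^0$ of (1.1), so that minimizer is unique too. $\square$

## Appendix B. Proof of Stable TL1 Recovery (Theorem 2.2)

Let $K$ be the set of $x$ with $\|Ax-y_C\|_2\le\tau$ and $P_a(x)\le P_a(\beta^0_C)$. For $x\in K$, write $e=x-\beta_C^0=u+v$ as in Lemma 2.1. Then $\|e\|_2^2=\|u\|_2^2+\|v\|_2^2$, and (2.2) rearranges to
$$\tau^2\ge\|Ae\|_2^2\ge\lambda\|u\|_2^2-(\mu-\lambda)\frac{\|v\|_1^2}{R}+\lambda\Big(1-\frac1R\Big)\|v\|_2^2 . \tag{B.1}$$
By (2.1) and (2.7), $\|v\|_1^2/R\le(\lambda/\mu)\|u\|_2^2$. Also $R\ge2$, and $0<\lambda\le1\le\mu<2$ because $\delta_R\le\delta_{R+s}<1$. Hence
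$$\tau^2\ge\frac{\lambda^2}{\mu}\|u\|_2^2+\frac\lambda2\|v\|_2^2\ge\frac{\lambda^2}{2}\|e\|_2^2 .$$
So $\|x-\beta_C^0\|_2\le\sqrt2\,\tau/\lambda$ on $K$. In particular the closed set $K$, which contains $\beta^0_C$, is compact. Therefore (2.5) has a minimizer, and all its minimizers lie in $K$. $\square$

**Remark B.1** (Non-integer $R$). Let $m=\lfloor\mu/\lambda\rfloor\ge1$. By (2.7), $\lfloor R\rfloor\ge ms$. Using $\lfloor R\rfloor$ in place of $R$ in (B.1) and dropping the last term gives
$$\tau^2\ge\Big(\lambda-\frac{\mu-\lambda}{m}\Big)\|u\|_2^2=\frac{(m+1)\lambda-\mu}{m}\|u\|_2^2 ,$$
with a positive coefficient. With $\theta$ as in the proof of Lemma 2.1, we have $\|v\|_2^2\le\theta\|v\|_1\le\theta\|u\|_1\le\|u\|_2^2$. So Theorem 2.2 holds with $D^2=2m/((m+1)\lambda-\mu)$, and the case $\tau=0$ gives Theorem 2.1.
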